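# Hidden Graphs in Joint Precision Neural Networks: Optimal Prediction Without Task-Aware Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a graph together with the neural network that runs on it promises both accurate predictions and a graph that explains them. Joint precision neural networks (PNN-Joint) pursue this goal by adding a task loss to the graphical lasso objective. We ask whether the task must leave a visible trace in the resulting graph, and prove that it need not. Any graph of degree $d$ can be hidden in an arbitrarily small perturbation of any precision matrix of degree $d$. A ReLU network of constant depth and width $O(d\log^2 d)$ can then run on the hidden graph, whatever the number of nodes. This width is optimal up to the logarithmic factor. The hiding place is the set of zero entries, whose number bounds the dimension of what a generic matrix can hide. As a result, near-minimizers of the joint objective can predict optimally while their graphs converge to the task-agnostic one. With that graph frozen, the same architecture can be asymptotically no better than the zero predictor.

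## I. Introduction

Graphs inferred from data serve two purposes in signal processing. They tell a model which variables should exchange information, and they tell the analyst which dependencies matter. Covariance neural networks [2] use the sample covariance as their graph, while the graphical lasso (GL) [3] supplies a sparse graph of conditional dependencies. Neither graph depends on the labels.

Cavallo, Rey, Marques and Isufi [1] bring the labels in through PNN-Joint, which minimizes a task loss plus the GL objective over the precision matrix and the network weights. Their error bound contains a bias term attributed to the task. Their experiments read the departure from the GL graph as evidence of what the task needs.

This reading presumes a trade-off: a network that needs different edges must pay for them in likelihood. We ask whether the trade-off exists. *If the labels are generated on one graph and the inputs favor another, must a good joint solution move away from the second?* A network as wide as the graph can store the task graph in its weights, so the question concerns networks whose size does not grow with the number of nodes. The answer is negative even for these. Our contributions are the following.

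**(C1) Hidden Graphs.** A network of size independent of the number of nodes, running on a matrix arbitrarily close to any sparse precision matrix, emulates a given network on any other sparse graph.

**(C2) Hiding Capacity.** A generic matrix with $Z$ zero pairs hides a family of dimension at most $Z$ plus the number of weights. For bounded degree this is asymptotically sharp.

**(C3) Collapse of Joint Estimation.** The joint estimate returns to the GL solution, and under label noise it estimates the true precision with no task-induced bias. At logarithmic depth, the cost of hiding under weight decay is only logarithmic.

**(C4) Separation.** The vanishing perturbation can account for the entire predictive gain over a frozen graph.

Proofs are deferred to the appendices.

## II. Preliminaries

### A. Precision Neural Networks

Inputs are $x\sim\mathcal N(0,C_0)$ on $N$ nodes, with precision $\Theta_0=C_0^{-1}$. The eigenvalues of $C_0$ lie in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. A matrix is *$d$-sparse* if each row and column has at most $d$ nonzero entries. The letter $c$ denotes absolute constants that may change between occurrences.

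A precision neural network (PNN) $\Phi(x,\Theta,w)$ has $X^{(0)}=x$ and layers
$$X^{(\ell)}=\sigma\Big(\sum_{k=0}^K\Theta^kX^{(\ell-1)}W_k^{(\ell)}+\mathbf 1b_\ell^\top\Big),\qquad \ell=1,\dots,L,$$
where $\sigma$ is the ReLU. The last layer is a linear readout: it has one channel and omits $\sigma$. The *size* $(L,F,K)$ lists the depth, the largest number of channels, and the order $K\ge1$. The vector $w$ collects the $n_w$ weights, all shared across nodes. The network is *bias-free* if every $b_\ell=0$, as in the layer displayed in [1]. We treat both variants.

### B. Joint Estimation

Given $T$ pairs $(x_t,y_t)$ with sample covariance $\hat C=T^{-1}\sum_tx_tx_t^\top$, let
$$\mathcal L_{\rm task}(f)=\frac1{NT}\sum_t\|y_t-f(x_t)\|^2,\qquad \mathcal L_{\rm GL}(\Theta)=-\log\det\Theta+\operatorname{tr}(\hat C\Theta)+\beta_{\rm GL}\sum_{i\ne j}|\Theta_{ij}|.$$
For $\alpha\in(0,1)$ and $\gamma\in(0,\infty]$, PNN-Joint minimizes
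$$J=\alpha\mathcal L_{\rm task}\big(\Phi(\cdot,\tilde\Theta,w)\big)+(1-\alpha)\mathcal L_{\rm GL}(\Theta)+\frac\gamma2\|\Theta-\tilde\Theta\|_F^2$$
over $w$, symmetric $\tilde\Theta$, and $0\prec\Theta\preceq MI$. The value $\gamma=\infty$ imposes $\tilde\Theta=\Theta$, so both formulations of [1] are covered. An *$\eta$-minimizer* is a feasible point with $J\le\inf J+\eta$. We write $\Theta_{\rm GL}$ for the minimizer of $\mathcal L_{\rm GL}$ under the same constraint.

### C. Teachers and Students

Fix $d$ and a size $(L,F,K)$. A *teacher* $f(x)=\Psi(x,A)$ is a PNN of this size, with any weights, on any $d$-sparse *task graph* $A$. Symmetry of $A$ is not required. An example is a polynomial filter on a rewired sparse precision matrix, as in the synthetic experiments of [1].

The *student* is the PNN architecture of order one with
$$\text{depth }\lceil cKL\rceil,\qquad\text{width }\lceil cFd\log^2(2d)\rceil,$$
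for a sufficiently large $c$. The bias-free student has $\lceil c\log^2(2d)\rceil$ further layers. Neither depends on $N$.

## III. Hidden Graphs

### A. Hiding One Graph in Another

**Theorem 1.** *Let $\Theta_*\succ0$ be $d$-sparse, let $f$ be a teacher, and let $\epsilon>0$.*

*(i) For the student with biases, there are weights $w$ and a symmetric $\Theta$ with $\|\Theta-\Theta_*\|_F\le\epsilon$ such that*
$$\sup_{\|x\|\le1/\epsilon}\|\Phi(x,\Theta,w)-f(x)\|\le\epsilon,\qquad \mathbb E\|\Phi(x,\Theta,w)-f(x)\|^2\le\epsilon.$$

*(ii) If teacher and student are bias-free, there are $w$, a symmetric $\Theta$ with $\|\Theta-\Theta_*\|_F\le\epsilon$, and a set $\Omega$ such that*
$$\mathbb E\|\Phi(x,\Theta,w)-f(x)1_\Omega(x)\|^2\le\epsilon,\qquad \mathbb P(x\notin\Omega)\le p_N:=cd\,e^{-N/(c\kappa d^3)}.$$

Theorem 1 assumes no relation between $\Theta_*$ and $A$. For $\Theta_*=I$ and symmetric $A$ it is immediate, since $A=(\Theta-I)/\omega$ when $\Theta=I+\omega A$. For general $\Theta_*$ this subtraction is unavailable, because the student has too few weights to store either matrix.

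The proof instead sends each entry of $A$ through a relay node along two faint edges. Senders are spread over channels so that each faint message arrives on a channel where the receiver's other neighbors are silent. The schedule is itself too long to fit in the weights, so it is written in still fainter edges at a few *carrier* nodes, where the network reads it.

### B. Capacity of a Precision Matrix

For a fixed architecture, let $\mathcal H(\Theta_*)$ be the set of matrices $A$ for which there are symmetric $\Theta_j\to\Theta_*$ and weights $w_j$ with $\mathbb E\|\Phi(x,\Theta_j,w_j)-Ax\|^2\to0$.

**Theorem 2.** *(i) Fix any architecture and $Z$ unordered off-diagonal pairs. For Lebesgue-almost every symmetric $\Theta_*$ vanishing on these pairs, $\mathcal H(\Theta_*)$ lies in a semialgebraic set of dimension at most $Z+n_w$.*

*(ii) For every integer $q\ge1$, an order-one architecture with biases, constant depth and width $O(q)$ has the following property. For every $d$-sparse $\Theta_*\succ0$, the set $\mathcal H(\Theta_*)$ contains a linear space of dimension at least $\binom N2-dN^2/q-3qdN$.*

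Theorem 2 identifies sparsity as the cause. A generic dense matrix hides no more dimensions than the network has weights. A generic matrix of bounded degree has capacity $(1-o(1))Z$ when $q\to\infty$ with $q=o(N)$. The zeros created by the $\ell_1$ penalty thus act as free parameters.

Part (i) also shows that the width in Theorem 1(i), as a bound valid for all $N$, is nearly optimal. For $N=d$ and $Z=0$, hiding every $A$ requires $n_w\ge d^2$. At bounded depth and order, the width must therefore be $\Omega(d)$.

## IV. Theoretical Analysis of PNN-Joint

### A. Collapse onto the Graphical Lasso

We begin with a deterministic statement for arbitrary labels.

**Theorem 3.** *Suppose $\Theta_{\rm GL}$ is $d$-sparse, and use the student with biases.*

*(i) For every teacher $f$, every $\eta$-minimizer satisfies*
$$\frac{1-\alpha}{2M^2}\|\Theta-\Theta_{\rm GL}\|_F^2+\frac\gamma2\|\Theta-\tilde\Theta\|_F^2\le\alpha\big[\mathcal L_{\rm task}(f)-\mathcal L_{\rm task}(\Phi(\cdot,\tilde\Theta,w))\big]+\eta.\tag{1}$$

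*(ii) Add weight decay $\beta\|w\|^2$ to $J$, with $0<\beta<1$. Let $\Gamma\ge2$ bound $N$, $M$, $\beta_{\rm GL}$, $\|\Theta_{\rm GL}^{-1}\|_2$, and the magnitudes of the data entries, the entries of $A$, and the weights of $f$. For a student of the same width and a suitable depth $O(\log(\Gamma/\beta))$, (1) holds with $O(\beta\log(\Gamma/\beta))$ added on the right. The implied constants depend only on $(d,L,F,K)$.*

By (1), the learned graph moves only as far as the student outperforms every teacher on every sparse graph. If some teacher fits the labels, both $\Theta$ and $\tilde\Theta$ converge to $\Theta_{\rm GL}$ along every minimizing sequence, for all $\alpha$ and $\gamma$. A minimizer then exists only if the student already fits the labels on $\Theta_{\rm GL}$.

Part (ii) shows that large weights are not essential. For polynomially bounded data, hiding has a cost logarithmic in $N$. By strong convexity, visibly changing order $N$ edges by constant amounts costs order $N$.

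### B. Noisy Labels

The next result needs sparsity only of the true precision.

**Theorem 4.** *Let $\Theta_0\preceq MI$ be $d$-sparse. Let the $x_t$ be independent, and let $y_t=f(x_t)+n_t$ for a teacher $f$ and independent noise $n_t\sim\mathcal N(0,\tau^2I)$. Use the student with biases. There is a random variable $U\ge0$ with*
$$\mathbb EU=O\big(\tau^2N\log(2NT)/T\big)$$
*such that, whenever $\max_{ij}|[\hat C-C_0]_{ij}|\le\beta_{\rm GL}$, every $\eta$-minimizer satisfies*
$$\frac{1-\alpha}{4M^2}\|\Theta-\Theta_0\|_F^2+\frac\gamma2\|\Theta-\tilde\Theta\|_F^2+\frac\alpha{2NT}\sum_t\|\Phi(x_t,\tilde\Theta,w)-f(x_t)\|^2\le4(1-\alpha)M^2dN\beta_{\rm GL}^2+\alpha U+\eta.$$
*The implied constant depends only on $(d,L,F,K)$. For a bias-free teacher and student, the same holds with $\sqrt{p_N\mathbb E\|y_1\|^4}/N$ added to the bound on $\mathbb EU$.*

Take $\beta_{\rm GL}=c\lambda_{\max}\sqrt{\log(NT)/T}$, with $T\to\infty$ and $\log N=o(T)$. The required event then has probability tending to one by Bernstein's inequality. With biases and the remaining constants fixed,
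$$\|\Theta-\Theta_0\|_F+\|\tilde\Theta-\Theta_0\|_F=\mathcal O_P\Big(\sqrt{N\log(NT)/T}+\sqrt\eta\Big).$$
This is the GL rate up to the argument of the logarithm, however far $A$ lies from $\Theta_0$. The task-bias term in [1, Theorem 1] is absent, and the excess prediction error on the training inputs vanishes with the same bound.

### C. Frozen Graphs and Shallow Networks

Although the two graphs agree in the limit, joint learning is much more powerful than training on the GL graph.

**Proposition 1.** *Let $N$ be even, and let $A$ be the adjacency matrix of a fixed perfect matching with independent uniform edge signs. Let $(x,\Theta)$ be independent of these signs. Every architecture of size $(L,F,K)$ satisfies*
$$\mathbb E\inf_w\|\Phi(x,\Theta,w)-Ax\|^2\ge\Big(1-c\kappa\sqrt{n_wL\log(2NFL)/N}\Big)\operatorname{tr}C_0.$$

The zero predictor has error $\operatorname{tr}C_0$. For large $N$, a student on any label-independent graph therefore explains almost none of the variance. An arbitrarily small change to a sparse such graph lets it explain almost all of it. A predictive gain over PNN-GL thus does not certify the visible edges.

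Finally, some depth is needed for hiding.

**Proposition 2.** *For a bias-free PNN with one hidden layer, of any width and order, and $0\preceq\Theta\preceq MI$,*
$$\mathbb E\|\Phi(x,\Theta,w)-Ax\|^2\ge\lambda_{\min}M^{-2}\|A\Theta-\Theta A\|_F^2.$$

Such a network predicts well only on a graph that nearly commutes with the task graph. For it, the trade-off is real.

## V. Related Work

Graph structure learning commonly combines a task loss with a prior or constraint on the graph [4], [5]. The stability bounds of [1] assume filters of bounded gain and are consistent with our results, since the gain of our networks grows as $\epsilon\to0$.

Two negative results are closest. Manenti, Zambon and Alippi [6] show that optimal point prediction need not calibrate the distribution of a random latent graph. Azzolin et al. [7] show that self-explainable networks can attain optimal risk by encoding the predicted label in an irrelevant subgraph. Their construction uses an extractor that sees each input and solves the task itself. Here the task graph is deterministic, one matrix serves all inputs, and the whole network has bounded size. Kim and Jang [8] question empirically how much of the gain of structure learning comes from the graph. Faint signals carrying hidden information were observed in image translation in [9].

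Expressivity results such as [10] assume node identifiers and unrestricted local computation. Our networks obtain identifiers from the perturbation and use a fixed number of ReLU channels. Non-closedness of fixed-size network classes is known [11]. Theorem 2 measures how large the limit set over a single graph can be.

Several proof techniques are borrowed. Lemma 2 adapts randomized scheduling in radio networks [12], and routing through relays goes back to [13]. Lemma 4 is the layerwise counting argument of [14], and the GL inequality in Appendix E follows [15].

## VI. Conclusion

Once the network exceeds a size determined by the degree and the teacher, the PNN-Joint objective no longer forces the task graph to appear in the learned graph. The task graph can be stored among the zeros of the precision matrix at vanishing cost.

These results concern the objective and its near-minimizers in exact arithmetic. Our constants far exceed the network sizes used in [1], and we do not claim that alternating optimization finds these solutions. Whether it does is open. A practical check is to threshold the learned graph and evaluate the network again before interpreting its edges.

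## Appendix A. Auxiliary Lemmas

Graphs are undirected and have a loop at every node, so the neighborhood $\mathcal N(i)$ contains $i$. For a set $\mathcal E$ of ordered pairs, $\Theta_{\mathcal E}$ keeps the entries in $\mathcal E$ and zeroes the rest. For a node set $S$, the *mask* $I_S$ is the diagonal projection onto $S$.

**Lemma 1 (Routing).** *Let $\Theta_*\succ0$ and $A$ be $d$-sparse, with all $A_{ii}\ge1$. Put $D=9d$ and $k=\lfloor\log_2d\rfloor+1$, and assume $N>6D$. There are a graph $G$ with $|\mathcal N(i)|\le D$, a symmetric matrix $E$, and sets $\mathcal E_b,\mathcal F_b$ of ordered pairs of $G$ such that*
$$A=\sum_{b=1}^{2k}E_{\mathcal F_b}E_{\mathcal E_b}.$$
*Both $\Theta_*$ and $E$ are supported on $G$, the matrix $\Theta_*$ vanishes on every $\mathcal E_b$ and $\mathcal F_b$, and $\max|E_{ij}|\le\max|A_{ij}|$.*

**Proof.** Start with $G$ equal to the support of $\Theta_*$, with $E=0$, and with $J_i$ the support of row $i$ of $A$. Perform $k$ rounds. In each round, process the rows with $J_i\neq\emptyset$ in turn. For row $i$, choose a relay $r$ such that

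- $r$ has been chosen at most once so far in this round;
- $r\notin\mathcal N(i)$;
- $|\mathcal N(r)\cap J_i|\le|J_i|/2$.

While all neighborhoods have size at most $D$, these conditions exclude at most $N/2$, $D$ and $2D$ nodes. The last count follows from $\sum_r|\mathcal N(r)\cap J_i|\le D|J_i|$. Hence a relay exists.

Let $J'=J_i\setminus\mathcal N(r)$. Add the edge $\{i,r\}$ with $E_{ir}=\sqrt{A_{ii}}$, and the edges $\{r,j\}$ with $E_{rj}=A_{ij}/\sqrt{A_{ii}}$ for $j\in J'$. These edges are new, and the two rules agree when $j=i$. Remove $J'$ from $J_i$.

At the start of round $t$ we have $|J_i|\le d2^{1-t}$, so every entry is routed within $k$ rounds. A node starts with at most $d$ neighbors. It gains at most $d$ as a column index, $k$ as a row index, and $2\sum_{t\le k}(d2^{1-t}+1)\le4d+2k$ as a relay. The total is at most $6d+3k\le D$, as required throughout.

Group the choices into $2k$ batches, by round and by first or second use of the relay. Within a batch, rows and relays correspond one to one. Let $\mathcal F_b$ contain the pairs $(i,r)$ of batch $b$, and $\mathcal E_b$ its pairs $(r,j)$. Then $E_{\mathcal F_b}E_{\mathcal E_b}$ consists exactly of the entries of $A$ routed in that batch. ∎

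**Lemma 2 (Selection).** *Let $G$ satisfy $|\mathcal N(i)|\le D$, and let $\mathcal E$ be a set of its ordered pairs. Put $q=6D$ and $p=\lceil\log_2(eD^3)\rceil$. Given $2pq$ distinct nodes $g_{\ell a},g'_{\ell a}$, with $\ell\le p$ and $a\le q$, there are sets $S_{\ell a}$ disjoint from $\mathcal N(g_{\ell a})$ and $R_{\ell a}$ disjoint from $\mathcal N(g'_{\ell a})$ such that*
$$\sum_{\ell,a}I_{R_{\ell a}}\Theta I_{S_{\ell a}}=\Theta_{\mathcal E}\quad\text{for every }\Theta\text{ supported on }G.$$

**Proof.** In each of $p$ trials, color the nodes independently and uniformly with $q$ colors. Let $(i,j)\in\mathcal E$, and let $a$ be the color of $j$ in trial $\ell$. Call the trial good for $(i,j)$ if no other node of $\mathcal N(i)$ has color $a$, $g_{\ell a}\notin\mathcal N(j)$, and $g'_{\ell a}\notin\mathcal N(i)$. Each condition fails with probability at most $D/q=1/6$. Thus the pair has no good trial with probability at most $2^{-p}$.

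This event depends only on colors in $\mathcal N(i)$, so it shares variables with at most $D^3$ such events, itself included. Since $e2^{-p}D^3\le1$, the symmetric Lovász local lemma [16] gives colorings in which every pair has a good trial. Assign one to each pair.

Let $R_{\ell a}$ and $S_{\ell a}$ collect the first and second coordinates of the pairs assigned to trial $\ell$ whose second coordinate has color $a$. Each $i\in R_{\ell a}$ has exactly one neighbor of color $a$ in that trial, namely its assigned partner. The sum therefore counts each pair of $\mathcal E$ once, and no other pair of $G$. ∎

A *masked circuit* of width $Q$ starts from one channel $x$ and has at most four stages. Each stage forms at most $Q$ linear combinations of the current channels $z$ and their shifts $\Theta z$, and may apply a mask to each. The output is a linear combination of the last channels. It equals $\mathcal A(\Theta)x$, with $\mathcal A$ polynomial in $\Theta$.

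The circuit is *storable in $\Theta_1$ through a node set $H$* if each mask set $S$ either lies in $H$ or has its own carrier $g\in H$ with $[\Theta_1]_{ig}=0$ for all $i\in S$.

**Lemma 3 (Decoding).** *Let a circuit of width $Q$ be storable in a symmetric $\Theta_1$ through $H$, and let $\Psi$ be a PNN of size $(L,F,K)$. An order-one architecture with biases, depth $O(KL)$ and width $O(|H|+FQ)$ has the following property. There are symmetric $\Theta$ arbitrarily close to $\Theta_1$, each with weights $w_B$ for $B>0$, such that*
$$\Phi(x,\Theta,w_B)=\Psi(x,\mathcal A(\Theta))$$
*on any given bounded set once $B$ is large. Moreover, $\|\Phi(x,\Theta,w_B)\|/(1+\|x\|)$ is bounded uniformly in $x$ and $B$.*

**Proof.** We use a reference channel $s(x)u$, where $u$ is a fixed positive vector and $s(x)\ge0$ is a scalar. Here a bias supplies $s=1$ and $u=\mathbf 1$. The general form is needed in Appendix B. Signed channels pass through layers as $z=\sigma(z)-\sigma(-z)$.

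*Step 1: writing the masks.* Fix a small $\zeta>0$. Choose $\zeta'\in[\zeta,2\zeta]$ so that $-\zeta'$ differs from every $[\Theta_1]_{ij}/u_i$. For each set $S$ with carrier $g$, put $\Theta_{ig}=\Theta_{gi}=-\zeta'u_i$ for $i\in S\setminus H$. These assignments do not conflict, and all other entries are copied from $\Theta_1$.

Next, shift all diagonal entries but one, in turn and by at most $\zeta$, so that the ratios $(\Theta u)_i/u_i$ are distinct and $\Theta_{ii}/u_i\ne-\zeta'$. Each shift changes only its own ratio and must avoid at most $N$ values. Afterwards,
$$S\setminus H=\{i:\Theta_{ig}=-\zeta'u_i\}.\tag{2}$$

*Step 2: reading the masks.* Let $z$ be a fixed vector, and suppose no ratio $z_i/u_i$ different from $\rho$ lies within $\delta>0$ of $\rho$. Then
$$\frac{\sigma(sz-(\rho-\delta)su)-2\sigma(sz-\rho su)+\sigma(sz-(\rho+\delta)su)}{\delta}=s\,I_{\{i:\,z_i=\rho u_i\}}u.\tag{3}$$
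With $z=\Theta u$, one layer yields $su_ge_g$ for every $g\in H$. With $z=\Theta e_g$ and (2), the next yields $sI_{S\setminus H}u$. Adding the channels $su_ge_g$ for $g\in S\cap H$ gives $sI_Su$ for every mask. We carry these channels through the remaining layers.

*Step 3: applying the masks.* For $b\ge0$, the expression $\sigma(z+b)-\sigma(z-b)-\sigma(b)$ clips $z$ to $[-b,b]$. With $b=BsI_Su$, it equals $I_Sz$ whenever $|z|\le Bsu$ entrywise. Each circuit stage therefore takes one layer.

Evaluate every layer of $\Psi$ by Horner's rule, using $F$ parallel copies of the circuit for each of the $K$ multiplications. Clip the final output with $b=Bsu$. This gives the stated size. If $s(x)>0$, all masks act exactly for large $B$, uniformly on bounded sets when $s=1$. If $s(x)=0$, the output is zero. Clipping never increases a magnitude, which gives the growth bound. No biases are used beyond those of $\Psi$ and the one that supplies $su$. ∎

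**Lemma 4 (Counting).** *Consider a depth-$L$ network on fixed inputs, with $n_p$ free parameters, at most $m$ scalar pre-activations per layer, and at most $m$ test functions of its output. Suppose each pre-activation and test is a polynomial of degree at most $\Delta$ in the parameters once all earlier signs are fixed. Then the tests have at most $(cm\Delta)^{n_pL}$ sign vectors.*

**Proof.** By [17], $m$ polynomials of degree at most $\Delta$ in $n_p$ variables have at most $(cm\Delta)^{n_p}$ sign vectors in $\{-,0,+\}^m$. Apply this successively to the $L-1$ hidden layers and to the tests. ∎

## Appendix B. Proof of Theorem 1

**Part (i).** Let $\bar A=A+a_0I$, with $a_0=1+\max_i|A_{ii}|$. Take $D,k$ from Lemma 1 with $d+1$ in place of $d$, and take $p,q$ from Lemma 2. Put $N_0=8kpq+1=O(d\log^2(2d))$, and let $\omega>0$ be small.

Suppose $N\ge N_0$, so that $N>6D$. Apply Lemma 1 to $\bar A$ and set $\Theta_1=\Theta_*+\omega E$. Then
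$$A=\omega^{-2}\sum_{b=1}^{2k}(\Theta_1)_{\mathcal F_b}(\Theta_1)_{\mathcal E_b}-a_0I.\tag{4}$$
Expand the $4k$ factors by Lemma 2, using disjoint sets of carriers. Each factor takes two stages, so (4) is a masked circuit of width $2kpq+1$. It is storable through the set $H$ consisting of the $8kpq$ carriers and one further node $h$.

Suppose instead $N<N_0$. Let $H$ contain all nodes, and fix a node $h$. Obtain $\Theta_1$ by moving the entries in row and column $h$ of $\Theta_*$ by at most $\omega$, so that each has magnitude at least $\omega$. Then
$$A=\sum_iI_{\{i\}}\Theta_1\sum_j\frac{A_{ij}}{[\Theta_1]_{ih}[\Theta_1]_{hj}}I_{\{h\}}\Theta_1I_{\{j\}}$$
is a storable circuit of width $N$.

In both cases $\mathcal A(\Theta_1)=A$. Apply Lemma 3, choosing first $\omega$ small, then $\zeta$ small, and then $B$ large. Continuity of $\Psi$ gives the uniform bound, and dominated convergence gives the mean-square bound.

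**Part (ii).** If $N<N_0$, then $p_N\ge1$ for large $c$, and we take $\Omega=\emptyset$ and $w=0$. Otherwise we use (4) and construct the reference channel without a bias. Perturb the diagonal of $\Theta_1$ slightly so that its entries are distinct. This does not affect (4).

*Step 1: signals with disjoint supports.* Greedily choose a set $V$ of $n\ge N/D^2$ nodes with disjoint neighborhoods in $G$. Define the measure
$$\nu(\cdot)=\sum_{i\in V}\mathbb P\big(x_i>0,\ (\Theta_1x)_i/x_i\in\cdot\big).$$
Its mass is $n/2$. A ratio has no atoms unless row $i$ has no off-diagonal entries, in which case it equals $[\Theta_1]_{ii}$. Every atom of $\nu$ thus has mass at most $1/2$.

Let $m=2D+2$ and $\mu=n/(2m+4)$. Take quantiles $t_1\le\dots\le t_{m+1}$ of $\nu$ at masses $\mu,\dots,(m+1)\mu$, so that $\nu((t_j,t_{j+1}))\ge\mu-1$. The channels
$$z_j=\sigma\big(\min\{\Theta x-t_jx,\ t_{j+1}x-\Theta x\}\big),\qquad j\le m,$$
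are bias-free. Entry $i$ of $z_j$ is positive exactly when $x_i>0$ and $(\Theta x)_i/x_i\in(t_j,t_{j+1})$. Their supports are therefore disjoint.

We use [18, Theorem 1]: if the covariance of centered jointly Gaussian vectors $\xi_i$ is at most $\kappa$ times its block diagonal part, then $\mathbb E\prod_i\phi_i(\xi_i)\le\prod_i(\mathbb E\phi_i(\xi_i)^\kappa)^{1/\kappa}$ for nonnegative $\phi_i$. Apply it to $\xi_i=x_{\mathcal N(i)}$, $i\in V$, and the indicators of $[z_j]_i=0$. For $\Theta=\Theta_1$ this gives $\mathbb P(z_j=0)\le e^{-(\mu-1)/\kappa}$.

The condition that all $z_j$ are nonzero is open in $\Theta$. By Fatou's lemma, for $\Theta$ near $\Theta_1$ it fails with probability at most $2me^{-(\mu-1)/\kappa}\le p_N$.

*Step 2: isolating $h$.* Replace every zero in row and column $h$ of $\Theta_1$ by $\zeta$, and let $u>0$ be the entrywise absolute value of the resulting column. Perform Step 1 of Lemma 3 on this matrix, leaving $\Theta_{hh}$ unshifted. The entries it writes are still zero beforehand, and column $h$ is unchanged, because $h\in H$ is not a carrier.

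All written entries are negative. Hence each row $i\ne h$ has at most $D+1$ positive entries, and by disjointness at most $D+1$ of the numbers $(\Theta z_j)_i$ are positive. Row $h$ has at most $D$ nonpositive entries. If all $z_j$ are nonzero, at least $m-D=D+2$ of the numbers $(\Theta z_j)_h$ are positive.

At each node, take the $(D+2)$-th largest of the values $\sigma(\Theta z_j)$. The resulting channel is $s(x)e_h$, where $s\ge0$ and $\mathbb P(s=0)\le p_N$. A sorting network [19] computes it with width $O(m)$ and depth $O(\log^2m)$, since minima and maxima need no biases.

Finally, $|\Theta(se_h)|=su$ is the reference channel. Steps 2 and 3 of Lemma 3 give dominated convergence to $\Psi(x,\mathcal A(\Theta))1_\Omega(x)$ as $B\to\infty$, with $\Omega=\{s>0\}$. We conclude as in part (i). ∎

## Appendix C. Proof of Theorem 2

**Part (i).** Define
$$\Lambda(\Theta,w)=3\cdot2^{-N}\int_{[-1,1]^N}\Phi(x,\Theta,w)\,x^\top dx.$$
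Each activation pattern cuts out a convex polyhedron in the cube, on which $\Phi$ is affine. All the coefficients involved are polynomial in $(\Theta,w)$. The parameter space splits into finitely many semialgebraic pieces, on each of which these polyhedra have fixed triangulations with vertices rational in the parameters. Integrating over the simplices shows that $\Lambda$ is semialgebraic.

Let $\mathcal G$ be the closure of $\{(\Theta,\Lambda(\Theta,w))\}$. Semialgebraic images and closures do not increase dimension [20], so $\dim\mathcal G\le\binom{N+1}2+n_w$. The Gaussian density is bounded below on the cube, so $\mathcal H(\Theta_*)$ lies in the fiber of $\mathcal G$ over $\Theta_*$.

By the fiber dimension formula [20], the matrices whose fiber has dimension above $Z+n_w$ form a semialgebraic set of dimension at most $\binom{N+1}2-Z-1$. This is smaller than the dimension of the space of symmetric matrices with the prescribed zeros, so the exceptional set is null in that space.

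**Part (ii).** We may assume $N>2qd$, since the bound is otherwise trivial. Choose $2q$ carriers and discard their neighborhoods in the support of $\Theta_*$. Split the remaining $n\ge N-2qd$ nodes into classes $S_1,\dots,S_q$ of size at most $\lceil n/q\rceil$. Let $R_a$ contain the remaining nodes with no neighbor in $S_a$.

Call $\{i,j\}$ free if both $(i,j)$ and $(j,i)$ lie in $\bigcup_aR_a\times S_a$. Each remaining node is missing from at most $d$ sets $R_a$. The number of free pairs is therefore at least
$$\binom n2-nd\lceil n/q\rceil\ge\binom N2-\frac{dN^2}q-3qdN.$$
For any symmetric $A$ supported on free pairs, put $\Theta_1=\Theta_*+\omega A$. Then $A=\omega^{-1}\sum_aI_{R_a}\Theta_1I_{S_a}$, a circuit of width $q$ that is storable through the carriers. Lemma 3 and $\omega\to0$ give $A\in\mathcal H(\Theta_*)$. ∎

## Appendix D. Proof of Theorem 3

**Part (i).** Apply Theorem 1(i) to $(1-\epsilon)\Theta_{\rm GL}$, with a perturbation small enough to remain feasible, and take $\tilde\Theta=\Theta$. Letting $\epsilon\to0$ gives
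$$\inf J\le\alpha\mathcal L_{\rm task}(f)+(1-\alpha)\mathcal L_{\rm GL}(\Theta_{\rm GL}).\tag{5}$$
On the feasible set, the Hessian $\Theta^{-1}\otimes\Theta^{-1}$ of $-\log\det$ is at least $M^{-2}I$. Hence
$$\mathcal L_{\rm GL}(\Theta)-\mathcal L_{\rm GL}(\Theta_{\rm GL})\ge\frac{\|\Theta-\Theta_{\rm GL}\|_F^2}{2M^2}.$$
Combining this with (5) proves (1).

**Part (ii).** Below, "polynomial" means bounded by a power of $\Gamma/\beta$ whose exponent depends only on $(d,L,F,K)$. Three Lipschitz constants are polynomial: that of $\mathcal L_{\rm GL}$ within distance $1/(2\Gamma)$ of $\Theta_{\rm GL}$, that of $A'\mapsto\mathcal L_{\rm task}(\Psi(\cdot,A'))$ within distance one of $A$, and that of $\omega^2\mathcal A$ within distance one of $\Theta_1$. Inverse-polynomial choices of $\epsilon$, $\omega$ and $\zeta$ therefore give a feasible point whose value of $J$ exceeds the right side of (5) by at most $\beta$.

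Each choice in Step 1 of Lemma 3 avoids at most $N^2$ values in an interval of length $\zeta$. It can be made at distance $\zeta/(cN^2)$ from them, so $1/\delta$ in (3) is polynomial. The depth is constant, so a polynomial $B$ suffices on the training inputs. All weights are then at most $2^j$ in magnitude, for an integer $j=O(\log(\Gamma/\beta))$.

Let $L'$ be the depth. Multiply all filter weights by $2^{-j}$, and the biases of layer $\ell$ by $2^{-j\ell}$. All weights now have magnitude at most one, and the output is multiplied by $2^{-jL'}$. Restore it with $jL'$ layers computing $z\mapsto\sigma(2z)-\sigma(-2z)$. The resulting network has $\|w\|^2=O(\log(\Gamma/\beta))$. Thus (5) holds for the penalized objective with the stated extra term. The penalty at an $\eta$-minimizer is nonnegative, so the argument of part (i) applies. ∎

## Appendix E. Proof of Theorem 4

**Comparison point.** Applying Theorem 1 to $(1-1/j)\Theta_0$ gives deterministic networks $\Phi_j$ on feasible matrices converging to $\Theta_0$, with accuracies tending to zero. Let
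$$\Upsilon=\liminf_j\big(\mathcal L_{\rm task}(\Phi_j)-\mathcal L_{\rm task}(f)\big)_+.$$
Then
$$\inf J\le\alpha\big(\mathcal L_{\rm task}(f)+\Upsilon\big)+(1-\alpha)\mathcal L_{\rm GL}(\Theta_0).\tag{6}$$
With biases, $\Upsilon=0$. Without them, $\mathbb E|\mathcal L_{\rm task}(\Phi_j)-\mathcal L_{\rm task}(f1_{\Omega_j})|\to0$, and
$$\mathcal L_{\rm task}(f1_{\Omega_j})-\mathcal L_{\rm task}(f)\le\frac1{NT}\sum_t\|y_t\|^21[x_t\notin\Omega_j].$$
Cauchy–Schwarz and Fatou's lemma give $\mathbb E\Upsilon\le\sqrt{p_N\mathbb E\|y_1\|^4}/N$.

**Graphical lasso term.** Let $\Delta=\Theta-\Theta_0$. Outside the support of $\Theta_0$, the penalty dominates the contribution to $\operatorname{tr}((\hat C-C_0)\Delta)$. The support has at most $dN$ entries. Strong convexity therefore gives
$$\mathcal L_{\rm GL}(\Theta)-\mathcal L_{\rm GL}(\Theta_0)\ge\frac{\|\Delta\|_F^2}{2M^2}-2\beta_{\rm GL}\sqrt{dN}\|\Delta\|_F\ge\frac{\|\Delta\|_F^2}{4M^2}-4M^2dN\beta_{\rm GL}^2.\tag{7}$$

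**Task term.** Condition on the inputs and put $n=NT$. Stack the differences $\Phi(x_t,\tilde\Theta,w)-f(x_t)$ into $v\in\mathbb R^n$, and the noise into $\xi$. Let $\Xi$ be the supremum of $\langle\xi,v\rangle^2/\|v\|^2$ over all $(\tilde\Theta,w)$ with $v\ne0$. Then
$$\mathcal L_{\rm task}(\Phi)-\mathcal L_{\rm task}(f)=\frac{\|v\|^2-2\langle\xi,v\rangle}n\ge\frac{\|v\|^2}{2n}-\frac{2\Xi}n.\tag{8}$$

The signs of $v_a$ and of $v_a^2-(j/n)^2\|v\|^2$, for $1\le a,j\le n$, determine each coordinate of $v/\|v\|$ to within $1/n$. Apply Lemma 4 with $n_p=\binom{N+1}2+n_w$ and bounded depth and degree. Choosing one representative per sign vector gives an $n^{-1/2}$-net $\mathcal V$ of these unit vectors, with $\log|\mathcal V|=O(N^2\log(2n))$. Consequently,
$$\Xi\le2\max_{z\in\mathcal V}\langle\xi,z\rangle^2+2\|\xi\|^2/n.$$
The Gaussian maximal inequality yields $\mathbb E\Xi=O(\tau^2N^2\log(2n))$.

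**Final bound.** Combine (6)–(8) and set $U=2\Xi/n+\Upsilon$. ∎

## Appendix F. Proofs of Propositions 1 and 2

**Proposition 1.** Condition on $(x,\Theta)$. Write $(Ax)_i=a_iz_i$, where $a_i$ is the sign of the matching edge at $i$ and $z_i$ is the input at its other endpoint. Almost surely every $z_i\ne0$. Let $r_i$ be $\Phi_i/z_i$ clipped to $[-1,1]$. Then
$$(\Phi_i-a_iz_i)^2\ge z_i^2(1-2a_ir_i),\qquad r_i=\frac12\int_{-1}^1\operatorname{sign}(\Phi_i/z_i-\theta)\,d\theta.$$
For each $\theta$, Lemma 4 shows that the sign vector in the integrand takes at most $\mathcal M$ values as $w$ varies, where $\log\mathcal M\le cn_wL\log(2NFL)$.

For a fixed sign vector $s$, the sum $\sum_ia_iz_i^2s_i$ is sub-Gaussian with variance proxy $2\sum_ix_i^4$. The maximum over $\mathcal M$ such sums has expectation at most $2(\log\mathcal M\sum_ix_i^4)^{1/2}$. Integrating over $\theta$ and averaging over $(x,\Theta)$ gives
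$$\mathbb E\inf_w\|\Phi-Ax\|^2\ge\operatorname{tr}C_0-4\lambda_{\max}\sqrt{3N\log\mathcal M}.$$
The claim follows from $\operatorname{tr}C_0\ge N\lambda_{\min}$. ∎

**Proposition 2.** The network has the form $\sum_jg_j(\Theta)\sigma(h_j(\Theta)x)$ for polynomials $g_j,h_j$. Its odd part is $P(\Theta)x$, with $P=\frac12\sum_jg_jh_j$. Odd and even functions are orthogonal under the law of $x$, so the error is at least $\lambda_{\min}\|A-P(\Theta)\|_F^2$.

The matrix $P(\Theta)$ commutes with $\Theta$. In an eigenbasis of $\Theta$, taking the commutator with $\Theta$ multiplies each entry by a difference of eigenvalues, which has magnitude at most $M$. Hence $\|A\Theta-\Theta A\|_F\le M\|A-P(\Theta)\|_F$, which proves the claim. ∎
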